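# A Short Proof of Convergence for OWL-QN

Claude

*Autonomous unpublished manuscript*

## Abstract

The OWL-QN algorithm of Andrew and Gao (2007) is widely used to train $L_1$-regularized log-linear models. Their main theorem says that its objective values converge to the global minimum. The published proof has a known gap, and later guarantees were obtained by changing the algorithm. We give a short, elementary proof for the algorithm as originally proposed. The key observation is that a step cut short at the boundary of an orthant may gain little in the objective, but it shortens the pseudo-gradient, up to an error that tends to zero. The proof does not need the gradient of the loss to be Lipschitz continuous.

## 1. Introduction

Sparse log-linear models are commonly estimated by minimizing

$$f(x)=\ell(x)+C\|x\|_1, \tag{1}$$

where $\ell$ is a smooth convex loss and $C>0$. The penalty has no gradient where a coordinate vanishes, but it is linear on each orthant. Andrew and Gao (2007) built the Orthant-Wise Limited-memory Quasi-Newton method (OWL-QN) on this fact. The method takes L-BFGS steps and stops at zero any coordinate that would change sign. Their Theorem 2 asserts that the resulting objective values tend to $\min f$.

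The stopping rule is what makes the theorem difficult. A coordinate responsible for most of the predicted decrease may be very close to zero already, and then the step achieves almost nothing. The original proof does not account for this (see Section 4.1). Yu et al. (2010) questioned that proof, and Gong and Ye (2015) reported that a rigorous one was still missing.

Several authors avoid the difficulty by designing algorithms around it. The closest work is that of Gong and Ye (2015), who prove convergence of a variant, mOWL-QN, that takes a first-order step on some iterations. Keskar et al. (2015) safeguard an orthant-based method with a soft-thresholding step. Wu and Xie (2025), following Bertsekas (1982), give separate treatment to certain coordinates within a tolerance of zero. These results do not cover the original iteration, and Raff and Holt (2026) still describe the additional gradient step as required for a proof. We know of no earlier complete proof for unmodified OWL-QN.

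In this paper we prove the theorem by following one more quantity, the $L_1$ norm of the pseudo-gradient. If the method failed to converge, the usual backtracking argument would show that every late iteration stops an important coordinate at zero. Each such iteration would lower that norm by a fixed amount, which cannot go on forever.

### 1.1. Notation

We assume only that $\ell:\mathbb R^n\to\mathbb R$ is convex, continuously differentiable and bounded below. For a starting point $x^0$, the set $\aleph=\{x:f(x)\le f(x^0)\}$ is then compact, and it contains a global minimizer $x^*$. Unmarked norms are Euclidean.

Write $\sigma(t)\in\{-1,0,1\}$ for the sign of $t$. The vector $\pi(x;y)$ has $i$th coordinate $x_i$ if $\sigma(x_i)=\sigma(y_i)$, and $0$ otherwise. The subdifferential of $C|t|$ is

$$J(t)=\begin{cases}\{C\sigma(t)\}&\text{if }t\ne0,\\ [-C,C]&\text{if }t=0.\end{cases}$$

Every $a\in J(t)$ satisfies $|a|\le C$ and $at=C|t|$.

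The linearization error of the loss is

$$D(z,x)=\ell(z)-\ell(x)-\nabla\ell(x)^\top(z-x).$$

It is nonnegative by convexity. Since $\nabla\ell$ is uniformly continuous on compact sets,

$$D(z,x)=o(\|z-x\|)\quad\text{as }\|z-x\|\to0,\text{ uniformly for }x\in\aleph. \tag{2}$$

Here $z$ need not belong to $\aleph$.

## 2. Quasi-Newton Matrices and L-BFGS

L-BFGS (Nocedal & Wright, 1999) keeps at most $m$ pairs $(s,y)$, each consisting of a step and the corresponding change in the gradient. It forms a matrix $H$ by starting from $\theta I$ and applying, for each pair in turn, the update

$$H\leftarrow V^\top HV+\frac{ss^\top}{s^\top y},\qquad V=I-\frac{ys^\top}{s^\top y}.$$

The scale $\theta$ is either $1$ or the ratio $s^\top y/\|y\|^2$ for the newest stored pair. If there are no pairs, $H=I$.

For a loss that is merely convex, $s^\top y$ can vanish. We use the rule given by Andrew and Gao (2007, footnote 7): fix $\omega>0$ and store a pair only if $s^\top y\ge\omega$. Its only role is to keep the eigenvalues of $H$ in a fixed interval $[M_1,M_2]\subset(0,\infty)$, as their proof also requires. Our theorem covers every choice of symmetric matrices with this property.

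## 3. The Orthant-Wise Iteration

We describe one iteration from a point $x$, with a symmetric positive definite matrix $H$. An index $k$ will mark the corresponding objects at iteration $k$.

### 3.1. Choosing a direction and an orthant

Let $u_i$ be the point of $J(x_i)$ nearest to $-\nabla_i\ell(x)$, and put

$$v=-\nabla\ell(x)-u,\qquad\text{so that}\qquad |v_i|=\operatorname{dist}\big(-\nabla_i\ell(x),\,J(x_i)\big). \tag{3}$$

Thus $-v_i$ is the number of least absolute value between the left and right partial derivatives of $f$. In other words, $-v$ is the *pseudo-gradient* $\diamond f(x)$ of Andrew and Gao.

The search direction is $p=\pi(Hv;v)$. Each $p_i$ is zero or has the sign of $v_i$, and $v_ip_i=\max\{v_i(Hv)_i,0\}$. Hence

$$v^\top p\ge v^\top Hv,\qquad \|p\|\le\|Hv\|. \tag{4}$$

The orthant is given by $\xi_i=\sigma(x_i)$ if $x_i\ne0$, and $\xi_i=\sigma(v_i)$ if $x_i=0$.

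### 3.2. Projected line search

The trial point for a step size $\alpha>0$, and the decrease predicted for it, are

$$z(\alpha)=\pi(x+\alpha p;\xi),\qquad \Delta(\alpha)=v^\top(z(\alpha)-x).$$

For fixed $\beta,\gamma\in(0,1)$, the line search takes the first $\alpha$ among $1,\beta,\beta^2,\dots$ with

$$f(z(\alpha))\le f(x)-\gamma\Delta(\alpha). \tag{5}$$

The projection affects only coordinates that move toward zero. In particular, it does not affect a coordinate with $x_i=0$, because then $p_i$ is zero or has sign $\xi_i$. Let $\tau_i=-x_i/p_i$ if $x_ip_i<0$, and $\tau_i=\infty$ otherwise. Then

$$z_i(\alpha)-x_i=\min\{\alpha,\tau_i\}\,p_i,\qquad \Delta(\alpha)=\sum_i\min\{\alpha,\tau_i\}\,v_ip_i. \tag{6}$$

So $\|z(\alpha)-x\|\le\alpha\|p\|$, and each term of $\Delta(\alpha)$ is nonnegative and nondecreasing in $\alpha$.

We say that the iteration *stops* coordinate $i$ if the accepted step size satisfies $\alpha\ge\tau_i$. In that case $z_i(\alpha)=0$ and $x_iv_i<0$.

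> **Algorithm 1** OWL-QN (Andrew & Gao, 2007)
>
> For $k=0,1,2,\dots$:
>
> 1. Compute $v^k$ by (3). If $v^k=0$, return $x^k$.
> 2. Set $p^k=\pi(H_kv^k;v^k)$, with $H_k$ formed from the stored pairs.
> 3. Find $\alpha^k$ by the line search (5), and set $x^{k+1}=z^k(\alpha^k)$.
> 4. Set $s^k=x^{k+1}-x^k$ and $y^k=\nabla\ell(x^{k+1})-\nabla\ell(x^k)$. If $(s^k)^\top y^k\ge\omega$, store this pair, keeping only the newest $m$.

## 4. Proof of Convergence

We start with the bound on the L-BFGS matrices. Bounds of this kind are standard (Liu & Nocedal, 1989), and we include a proof for completeness.

**Theorem 1.** *An L-BFGS matrix formed from pairs with $s^\top y>0$ is symmetric positive definite. If every pair also satisfies $s^\top y\ge\mu(\|s\|^2+\|y\|^2)$, where $\mu>0$, then its eigenvalues lie in an interval $[M_1,M_2]\subset(0,\infty)$ depending only on $\mu$, $m$ and $n$.*

*Proof.* An update preserves symmetry, and turns a positive definite form $w^\top Hw$ into $(Vw)^\top H(Vw)+(s^\top w)^2/s^\top y$. This is nonnegative, and it vanishes only if $s^\top w=0$ and $w=Vw=0$.

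Multiplying a pair by a positive number changes neither its update nor $\theta$, so we may assume $\|s\|^2+\|y\|^2=1$. The admissible pairs then form a compact set on which $s^\top y\ge\mu$. For each number of pairs up to $m$, the extreme eigenvalues are positive continuous functions of the pairs, and the bounds follow. □

Three short propositions prepare for the main theorem. The first rests on the fact that the subgradient $u$ chosen at $x$ remains valid at every trial point.

**Proposition 1.** *For every $\alpha>0$ and every $i$, we have $u_i\in J(z_i(\alpha))$. The test (5) is equivalent to*

$$D(z(\alpha),x)\le(1-\gamma)\Delta(\alpha), \tag{7}$$

*and if $v\ne0$ it holds for all small $\alpha$. Moreover,*

$$f(x)-f(x^*)\le v^\top(x^*-x). \tag{8}$$

*Proof.* If $z_i(\alpha)=0$, the first claim says only that $|u_i|\le C$. Otherwise $z_i(\alpha)$ has sign $\xi_i\neq0$, and we need $u_i=C\xi_i$. For $x_i\ne0$ this is immediate. For $x_i=0$ we have $v_i\ne0$, so $-\nabla_i\ell(x)$ lies outside $[-C,C]$, and its nearest point in that interval is $C\sigma(v_i)=C\xi_i$.

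Since $C\|x\|_1=u^\top x$, every $w\in\mathbb R^n$ satisfies

$$f(w)-f(x)=-v^\top(w-x)+D(w,x)+\big(C\|w\|_1-u^\top w\big).$$

The last two terms are nonnegative, so $w=x^*$ gives (8). At $w=z(\alpha)$ the last term vanishes by the first claim, which turns (5) into (7). Finally, for small $\alpha$ the left side of (7) is $o(\alpha)$, while the right side is $(1-\gamma)\alpha\,v^\top p$. If $v\ne0$, then $v^\top p>0$ by (4). □

It follows that the algorithm is well defined, that $f(x^k)$ is nonincreasing, and that all iterates lie in $\aleph$.

**Proposition 2.** *If iteration $k$ stops coordinate $i$, then*

$$\|v^{k+1}\|_1\le\|v^k\|_1+\|y^k\|_1-\min\{|v_i^k|,2C\}.$$

*Proof.* We have $-\nabla\ell(x^{k+1})=u^k+v^k-y^k$, so (3) gives, for every $j$,

$$|v_j^{k+1}|\le|y_j^k|+\operatorname{dist}\big(u_j^k+v_j^k,\,J(x_j^{k+1})\big).$$

The distance is at most $|v_j^k|$, because $u_j^k\in J(x_j^{k+1})$ by Proposition 1. For $j=i$, the set $J(x_i^{k+1})$ is the whole interval $[-C,C]$. The point $u_i^k=C\sigma(x_i^k)$ is one of its endpoints, and $v_i^k$ points inward from there because $x_i^kv_i^k<0$. So this distance equals $|v_i^k|-\min\{|v_i^k|,2C\}$. Now sum over $j$. □

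**Proposition 3.** *If the algorithm runs forever, then $\Delta^k(\alpha^k)\to0$ and $y^k\to0$.*

*Proof.* The values $f(x^k)$ converge, so (5) gives $\Delta^k(\alpha^k)\to0$. Then (7) gives $D(x^{k+1},x^k)\to0$. Every limit point $(\bar z,\bar x)$ of the pairs $(x^{k+1},x^k)$ therefore has $D(\bar z,\bar x)=0$. Thus $\bar z$ minimizes the nonnegative function $D(\cdot,\bar x)$ on $\mathbb R^n$, and the gradient there, $\nabla\ell(\bar z)-\nabla\ell(\bar x)$, is zero. Since $\aleph\times\aleph$ is compact, $y^k\to0$. □

**Theorem 2.** *Let $\ell$ be convex, continuously differentiable and bounded below. From any starting point, Algorithm 1 either returns a global minimizer of $f$ or generates an infinite sequence with $f(x^k)\to\min f$. The same holds if the $H_k$ are arbitrary symmetric matrices with eigenvalues in a fixed interval $[M_1,M_2]\subset(0,\infty)$.*

*Proof.* The pairs stored by Algorithm 1 satisfy $s^\top y\ge\omega$, and they are bounded because $\aleph$ is compact. So Theorem 1 applies with a single $\mu$, and it suffices to prove the second assertion.

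If some $v^k=0$, then $x^k$ is optimal by (8). Suppose instead that the algorithm runs forever and that $\lim f(x^k)>f(x^*)$. By (8) and the boundedness of $\aleph$, there is a $\delta>0$ with $\|v^k\|\ge\delta$ for all $k$. By (4), we can choose for each $k$ a coordinate $i=i(k)$ with

$$v_i^kp_i^k\ge c:=M_1\delta^2/n.$$

The vectors $v^k$ are bounded by (3), so (4) also gives a constant $P$ with $\|p^k\|\le P$. In particular $|v_{i(k)}^k|\ge c/P$.

We claim that iteration $k$ stops coordinate $i(k)$ for all large $k$. Whenever it does not, (6) gives $\Delta^k(\alpha^k)\ge c\alpha^k$. If this happened for infinitely many $k$, then $\alpha^k\to0$ along those $k$ by Proposition 3. Once $\alpha^k<1$, the step size $\alpha^k/\beta$ has been tried and has failed (7). The monotonicity of $\Delta^k$ then yields

$$(1-\gamma)c\,\alpha^k\le(1-\gamma)\Delta^k(\alpha^k/\beta)<D\big(z^k(\alpha^k/\beta),x^k\big).$$

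The rejected point is within $P\alpha^k/\beta$ of $x^k$, so the right side is $o(\alpha^k)$ by (2). This is impossible, and the claim follows.

Propositions 2 and 3 now give, for all large $k$,

$$\|v^{k+1}\|_1\le\|v^k\|_1-\tfrac12\min\{c/P,\,2C\}.$$

Hence $\|v^k\|_1$ is eventually negative, a contradiction. □

### 4.1. Comparison with earlier arguments

The proof of Andrew and Gao uses five propositions, followed by a limiting argument for directional derivatives of $f$ along normalized search directions. In our notation, their Proposition 4 asserts that $\Delta(\alpha)\ge\alpha\,v^\top p$. By (6), this fails whenever some $\tau_i<\alpha$. For example, take $n=1$, $\ell=0$, $C=H=1$ and $x=\varepsilon\in(0,1)$. The unit step is accepted and $v^\top p=1$, but both $\Delta(1)$ and the actual decrease equal $\varepsilon$. Our Proposition 2 handles such steps. We use no directional derivatives and no limiting property of the pseudo-gradient. Unlike the analyses of Gong and Ye (2015) and Wu and Xie (2025), ours has no tolerance around zero and no second kind of step to examine.

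Several ingredients are borrowed. The inequality $v^\top p\ge v^\top Hv$ is from Andrew and Gao. Examining the last rejected step size is the classical way to analyze Armijo's rule (Bertsekas, 1999), and they use it too. Proposition 3 rests on the standard fact that a differentiable convex function has equal gradients at two points with zero linearization error. Separating steps that make good progress from steps that reach a boundary is familiar from active-set methods (e.g., Chen et al., 2016) and from the "drop steps" of Frank–Wolfe methods (Lacoste-Julien & Jaggi, 2015). Our contribution is to control the boundary steps of OWL-QN through $\|v^k\|_1$.

We proved Theorem 1 directly because the corresponding statement of Andrew and Gao needs a correction. Its hypothesis $L_1\|y\|^2\le s^\top y\le L_2\|s\|^2$ does not bound $H$ from above: in one dimension $H=s/y$, and $y/s$ may be arbitrarily small. The skipping rule in their footnote does give the bound, as shown above. Under their assumption that $\nabla\ell$ is $L$-Lipschitz on $\aleph$, the rule $s^\top y\ge\omega\|s\|^2$ works as well, with $\mu=\omega/(1+L^2)$. If $\ell$ is also strongly convex on $\aleph$, Theorem 2 therefore holds with no skipping at all.

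## 5. Conclusions

OWL-QN converges in the form its authors proposed, and their Lipschitz assumption can be dropped. The proof shows that the short steps caused by projection still make progress, measured by the pseudo-gradient. Convexity enters in two places: it makes a small pseudo-gradient imply near-optimality, and it forces the difference of successive gradients to vanish. It would be useful to know whether the second use can be avoided, since that would give a stationarity guarantee for nonconvex losses.
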